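\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\Hs}{\mathscr H}
\newcommand{\cdk}{\mathfrak i}
\newcommand{\kb}{{\bar k}}
\newcommand{\gb}{\bar\gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dom}{dom}

\title{Nested Feature Learning Without Rank\\ or Global Optimality Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

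\begin{document}
\maketitle

\begin{abstract}
The nested H-score of Xu and Zheng is a training objective that splits statistical dependence into orthogonal components. Its existing guarantee describes global maximizers, and requires the first component to have rank at most the number of features assigned to it. We remove both requirements. Every second-order stationary point recovers the decomposition, with an explicit error determined by the leading singular values that the assigned features cannot hold. The result covers arbitrary nesting configurations, positive weights, and dependence of infinite rank, and it needs no spectral gap. For two components, all its constants are optimal. Under the rank condition the error vanishes, every local maximizer is global, and gradient ascent on finite alphabets finds the decomposition from almost every initialization. Local maximizers that are not global can appear as soon as the rank condition fails by one.
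\end{abstract}

\section{Introduction}

Many learning systems first represent the statistical dependence in their data by a few features, and then use these features for inference. With multivariate data, often only a part of the dependence is wanted. Examples are the part that side information does not explain, and the part that requires two modalities to be observed together.

\citet{xz24} expressed such tasks as projections in a function space. The dependence between $X$ and $Y$ is a joint function $\cdk_{X;Y}$, and a subspace $\cG$ of features of $X$ splits it into an aligned component $\gb$ and an orthogonal component $\gamma$. Their \emph{nested H-score} trains two feature pairs at once: a $\kb$-dimensional pair $(\bar f,\bar g)$ with $\bar f$ restricted to $\cG$, and an unrestricted $k$-dimensional pair $(f,g)$. Their main theorem assumes $\kb\ge\rank(\gb)$. It states that the score is globally maximized exactly when $\bar f\otimes\bar g=\gb$ and $f\otimes g$ is a best rank-$k$ approximation of $\gamma$ \citep[Section 4.3]{xz24}. Their algorithms for conditional inference and multimodal learning rest on this theorem. The recent distributed version of \citet{yuan26} has the same hypothesis and the same type of conclusion.

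Two gaps separate this guarantee from training. First, the rank of $\gb$ is usually unknown, and it is already infinite for correlated Gaussian variables. Second, the score is not concave, so a local optimizer need not reach a global maximizer. The existing proof relies on a point that maximizes all terms of the score simultaneously. Without the rank condition there may be no such point.

We address both gaps with one inequality. For all $\kb$ and $k$, every second-order stationary point of the two-level nested H-score satisfies
\begin{equation}\label{eq:intro}
\|\gamma-f\otimes g\|^2\le\min_{\rank(M)\le k}\|\gamma-M\|^2+4\sum_{p=1}^{k}\sigma_{\kb+p}^2(\gb),
\end{equation}
where $\sigma_p$ is the $p$-th singular value. The constant $4$ is the best possible. In more detail, this paper makes three contributions.
\begin{itemize}
\item We bound the error of every learned component at every second-order stationary point, for any nesting configuration and any positive weights (Theorems~\ref{thm:two} and~\ref{thm:general}). Under the rank condition, all such points are global maximizers (Corollary~\ref{cor:exact}). This contains the theorem of Xu and Zheng and its mode-by-mode refinement.
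\item We show that the two-component constants are optimal for every choice of dimensions, refinement and weights. The examples are non-global local maximizers with $\rank(\gb)=\kb+1$ (Theorem~\ref{thm:tight}). For global maximizers, the optimal constant in \eqref{eq:intro} is $2$ (Proposition~\ref{prop:global}).
\item We deduce guarantees for gradient ascent, and for conditional inference with side information of infinite rank.
\end{itemize}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:main} states the error bounds, and Section~\ref{sec:tight} treats their tightness. Applications follow in Section~\ref{sec:app}, earlier work in Section~\ref{sec:rel}, and open questions in Section~\ref{sec:con}. The proofs are collected in Appendix~\ref{app}.

\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Feature Geometry}
We use the setting of \citet{xz24}, with arbitrary alphabets. Features of $X$ and $Y$ belong to $\cF_X=L^2(P_X)$ and $\cF_Y=L^2(P_Y)$, and all subspaces are closed. The \emph{canonical dependence kernel} is
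\[
\cdk_{X;Y}=\frac{dP_{X,Y}}{d(P_XP_Y)}-1,
\]
which we assume to lie in $L^2(P_XP_Y)$. We identify joint functions with Hilbert--Schmidt operators $\cF_Y\to\cF_X$, so that $u\otimes v$ acts as $\psi\mapsto\ip{v}{\psi}u$. Norms and inner products of operators are Hilbert--Schmidt. For vector-valued features, $f\otimes g=\sum_jf_j\otimes g_j$, and $f_{[q]}$ consists of the first $q$ coordinates of $f$.

\subsection{Modal Decomposition}
Singular values $\sigma_p$ and eigenvalues $\lambda_p$ are listed in nonincreasing order and padded with zeros. For a Hilbert--Schmidt operator $B$ and a compact operator $K\succeq0$, put
\[
\tr_qK=\sum_{p=1}^q\lambda_p(K),\qquad \|B\|_{(q)}^2=\sum_{p=1}^q\sigma_p^2(B).
\]
Let $\zeta_{\le q}(B)$ denote a best rank-$q$ approximation of $B$, and let $r_q(B)=B-\zeta_{\le q}(B)$. When there are several best approximations, $M=\zeta_{\le q}(B)$ means that $M$ is one of them. We use the following classical results.

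\begin{fact}[Eckart--Young--Mirsky, Weyl, Ky Fan]\label{fact}
Let $K,K'\succeq0$ be compact.
\begin{enumerate}
\item[(a)] If $\rank(M)\le q$, then $\sigma_{q+p}(B)\le\sigma_p(B-M)$ for all $p\ge1$, and $\|B-M\|^2\ge\|r_q(B)\|^2=\|B\|^2-\|B\|_{(q)}^2$.
\item[(b)] If $K\preceq K'$, then $\lambda_p(K)\le\lambda_p(K')$ for all $p$.
\item[(c)] $\tr_qK$ is the maximum of $\tr(QK)$ over orthogonal projections $Q$ of rank at most $q$. In particular, $\tr_q(K+K')\le\tr_qK+\tr_qK'$.
\end{enumerate}
\end{fact}

For $\rank(M)\le q$, we measure the quality of $M$ by its \emph{excess error}
\[
\Delta_q(B;M)=\|B-M\|^2-\|r_q(B)\|^2\ge0 .
\]
It vanishes exactly when $M=\zeta_{\le q}(B)$. If $\sigma_q(B)>\sigma_{q+1}(B)$, it also controls the distance to $\zeta_{\le q}(B)$, through the standard inequality
\begin{equation}\label{eq:gap}
\Bigl(1-\frac{\sigma_{q+1}(B)}{\sigma_q(B)}\Bigr)\|M-\zeta_{\le q}(B)\|^2\le\Delta_q(B;M).
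\end{equation}
To check this, write $B=\zeta+r$, where we may assume $r\ne0$, and put $t=\sigma_q/\sigma_{q+1}$. Since $\zeta$ is also a best approximation of $\zeta+tr$, we have $2t\ip{r}{\zeta-M}\ge-\|\zeta-M\|^2$. Now substitute into $\Delta_q=\|\zeta-M\|^2+2\ip{r}{\zeta-M}$.

\subsection{Nesting Configuration and Nested H-score}
A \emph{nesting configuration} $\cC$ consists of positive integers $d_1,\dots,d_l$, subspaces $\cG^{(1)}\subseteq\dots\subseteq\cG^{(l)}$ of $\cF_X$, and a subspace $\cG_Y$ of $\cF_Y$. Put $k_0=0$ and $k_i=d_1+\dots+d_i$. \emph{Level} $i$ consists of the coordinates $k_{i-1}<j\le k_i$. The domain $\dom(\cC)$ requires $f_j\in\cG^{(i)}$ and $g_j\in\cG_Y$ for these $j$. A \emph{refinement} of $\cC$ splits levels into smaller ones, keeping their subspaces. The finest refinement $\cC^\star$ has one coordinate in each level.

Given weights $w_1,\dots,w_l>0$, the nested H-score is
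\[
\Hs(f,g;\cC)=\sum_{i=1}^lw_i\,\Hs(f_{[k_i]},g_{[k_i]}),\qquad
\Hs(f,g)=\tfrac12\bigl(\|\cdk_{X;Y}\|^2-\|\cdk_{X;Y}-f\otimes g\|^2\bigr).
\]
We write $m_i=w_i+\dots+w_l$ and $m_{l+1}=0$.

\begin{definition}
A point of $\dom(\cC)$ is \emph{second-order stationary} if, along every line through it in $\dom(\cC)$, the nested H-score has zero first derivative and nonpositive second derivative at that point.
\end{definition}
Every local maximizer is second-order stationary.

\section{Dependence Decomposition at Stationary Points}\label{sec:main}

\subsection{Decomposition Into Two Components}
Let $\Pi$ be the orthogonal projection onto a subspace $\cG$ of $\cF_X$, and put
\[
\gb=\Pi\,\cdk_{X;Y},\qquad\gamma=(I-\Pi)\,\cdk_{X;Y}.
\]
The configuration $\cC_\pi$ has dimensions $(\kb,k)$, subspaces $(\cG,\cF_X)$, and $\cG_Y=\cF_Y$. We denote its first $\kb$ coordinates by $(\bar f,\bar g)$ and its last $k$ coordinates by $(f,g)$. For $\cC_\pi$ or any refinement of it, let $b$ be the level with $k_b=\kb$, and define
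\[
\kappa=\frac{m_b}{w_b},\qquad\tau_q=\sum_{p=1}^q\sigma_{\kb+p}^2(\gb).
\]
With unit weights, $\kappa=2$ for $\cC_\pi$ and $\kappa=k+1$ for $\cC_\pi^\star$. Our main result is proved in Appendix~\ref{app:thm}.

\begin{theorem}\label{thm:two}
Let $\kb,k\ge1$ be arbitrary, and consider $\cC_\pi$ or any refinement of it, with any positive weights. At every second-order stationary point, for each level $i\le b$ and $q=k_i$,
\begin{equation}\label{eq:a}
\Delta_q(\gb;\bar f_{[q]}\otimes\bar g_{[q]})\le(\kappa-1)\,\tau_{\min\{q,k\}}.
\end{equation}
Moreover, for each level $i>b$ and $q=k_i-\kb$,
\begin{gather}
\Delta_q(\gamma;f_{[q]}\otimes g_{[q]})\le2\kappa\,\tau_q,\label{eq:b}\\
0\le\|f_{[q]}\otimes g_{[q]}\|^2-\|\gamma\|_{(q)}^2\le\kappa\,\tau_q.\label{eq:c}
\end{gather}
\end{theorem}

Inequality \eqref{eq:intro} is \eqref{eq:b} for $\cC_\pi$ with unit weights. The bounds involve at most $k$ singular values of $\gb$, so they can be much smaller than the whole omitted energy $\|r_\kb(\gb)\|^2$. Also,
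\begin{equation}\label{eq:energy}
\tau_k\le\frac{k}{\kb+k}\|\gb\|^2 .
\end{equation}
Hence the dimension $\kb$ needed for a given accuracy can be chosen from the energy of $\gb$, whatever its rank. When there is a spectral gap, \eqref{eq:gap} converts \eqref{eq:a} and \eqref{eq:b} into distance bounds.

\subsection{General Nesting Configurations}
Now let $\cC$ be arbitrary. Choose $0=b_0<b_1<\dots<b_h=l$ such that, for each $s$, the levels $b_{s-1}<i\le b_s$ share one subspace. We call these levels \emph{stage} $s$, and write $n_s=k_{b_s}-k_{b_{s-1}}$ for their total dimension.

Let $\Pi_i$ be the orthogonal projection onto $\cG^{(i)}$, with $\Pi_0=0$. Let $A$ be the projection of $\cdk_{X;Y}$ onto $\cF_X\otimes\cG_Y$. Stage $s$ is meant to learn the component
\[
A_s=(\Pi_{b_s}-\Pi_{b_{s-1}})A .
\]
For a level $i$ in stage $s$, put
\[
q_i=k_i-k_{b_{s-1}},\qquad V_i=\sum_{k_{b_{s-1}}<j\le k_i}f_j\otimes g_j .
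\]
Thus $V_i$ is the function learned by stage $s$ up to level $i$. Finally, define
\[
\kappa_s=\frac{m_{b_s}}{w_{b_s}},\qquad\rho_0(q)=0,\qquad
\rho_s(q)=\kappa_s\Bigl(\rho_{s-1}(q)+\sum_{p=1}^q\sigma_{n_s+p}^2(A_s)\Bigr).
\]
Appendix~\ref{app:thm} proves the following bound, from the lemmas in Appendices~\ref{app:orth} and~\ref{app:stage}.

\begin{theorem}\label{thm:general}
Consider any nesting configuration and any positive weights. Let $i$ be a level in stage $s$, and put $q=q_i$ and $q'=\min\{q,k_l-k_{b_s}\}$. At every second-order stationary point,
\[
\Delta_q(A_s;V_i)\le\rho_{s-1}(q)+\Bigl(\sqrt{\rho_{s-1}(q)}+\sqrt{(1-\kappa_s^{-1})\,\rho_s(q')}\Bigr)^2 .
\]
\end{theorem}

Since $\kappa_h=1$, the singular values of the last component never enter the bound. This leads to an exact characterization, derived in Appendix~\ref{app:exact}.

\begin{corollary}\label{cor:exact}
Suppose $n_s\ge\rank(A_s)$ for all $s<h$. For a point of $\dom(\cC)$, the following are equivalent:
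\begin{enumerate}
\item[(i)] it is second-order stationary;
\item[(ii)] it is a local maximizer;
\item[(iii)] it is a global maximizer;
\item[(iv)] $V_i=\zeta_{\le q_i}(A_s)$ for every stage $s$ and every level $i$ in it.
\end{enumerate}
\end{corollary}

For $\cC_\pi$ and $\cC_\pi^\star$, the equivalence of (iii) and (iv) gives the two theorems in \citet[Section 4.3]{xz24}. The new implication is from (i) to (iv). It shows that every stationary point which misses the decomposition has a direction of strictly positive curvature.

\section{Tightness and Spurious Local Maximizers}\label{sec:tight}

The next theorem shows that the constants in Theorem~\ref{thm:two} are optimal, and that the rank condition in Corollary~\ref{cor:exact} cannot be relaxed even by one. Appendix~\ref{app:tight} contains the construction.

\begin{theorem}\label{thm:tight}
Fix $\kb,k\ge1$, the configuration $\cC_\pi$ or any refinement of it, and positive weights. Let $1<\beta<\kappa$ and $0\le\beta'<\beta$. There exist a distribution on finite alphabets and a subspace $\cG$, with $\rank(\gb)=\kb+1$, for which some local maximizer satisfies
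\begin{gather*}
\Delta_\kb(\gb;\bar f\otimes\bar g)=(\beta-1)\tau_{\min\{\kb,k\}},\\
\Delta_q(\gamma;f_{[q]}\otimes g_{[q]})=(\beta+\beta')\tau_q,\qquad
\|f_{[q]}\otimes g_{[q]}\|^2-\|\gamma\|_{(q)}^2=(\beta-\beta')\tau_q
\end{gather*}
for all $1\le q\le k$. If $\beta'>1$, this local maximizer is not global.
\end{theorem}

Let $\beta\to\kappa$, with $\beta'\to\kappa$ or $\beta'=0$. It follows that none of the constants $\kappa-1$, $2\kappa$ and $\kappa$ in \eqref{eq:a}--\eqref{eq:c} can be lowered. In the construction, the first stage skips a strong mode of $\gb$ because the second stage represents that mode at no extra cost. This in turn keeps the second stage on a wrong mode of $\gamma$.

The theorem also bears on the choice of weights. For $\cC_\pi^\star$ with unit weights, the optimal constant in \eqref{eq:b} is $2(k+1)$. Raising the single weight $w_\kb$ to $k$ reduces it to $4$.

For global maximizers the constant in \eqref{eq:intro} can be halved, as we show in Appendix~\ref{app:global}.

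\begin{proposition}\label{prop:global}
For $\cC_\pi$ with unit weights, every global maximizer satisfies $\Delta_k(\gamma;f\otimes g)\le2\tau_k$. For all $\kb,k\ge1$, equality can hold with $\tau_k>0$.
\end{proposition}

\section{Learning Algorithms and Applications}\label{sec:app}

\subsection{Learning With Gradient Ascent}
For finite alphabets, which include empirical distributions, $\dom(\cC)$ is a Euclidean space under the inner product of the feature geometry. We take gradients in this inner product. The following consequence is established in Appendix~\ref{app:gd}.

\begin{proposition}\label{prop:gd}
Let the alphabets be finite, and let $\mathcal B\subset\dom(\cC)$ be bounded and open. For every sufficiently small constant step size and almost every initial point in $\mathcal B$, gradient ascent on the nested H-score converges to a second-order stationary point. The limit therefore satisfies Theorem~\ref{thm:general}. Under the hypothesis of Corollary~\ref{cor:exact}, it is a global maximizer.
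\end{proposition}

The error bounds also apply to neural networks with linear output layers. Suppose each level of $f$ reads all the hidden units available to earlier levels, and all levels of $g$ read the same hidden units. With the hidden layers fixed, the output weights map linearly onto the domain of a nesting configuration, whose subspaces are spanned by the hidden units. A local maximizer over all network parameters therefore satisfies Theorem~\ref{thm:general} for those subspaces.

\subsection{Learning With Side Information}
Consider the dependence between $X$ and $(S,Y)$, where $S$ is side information. Apply the nesting to the features of $(S,Y)$, with $\cG=\cF_S$. The two components are $\gb=\cdk_{X;S}$ and the conditional component $\gamma=\cdk_{X;Y|S}=\cdk_{X;S,Y}-\cdk_{X;S}$ \citep[Section 5]{xz24}.

\begin{example}
Let $(X,S)$ be bivariate normal with correlation $0<|\varrho|<1$, and let $Y$ be any variable with $\|\cdk_{X;S,Y}\|<\infty$. Mehler's identity gives $\sigma_p(\cdk_{X;S})=|\varrho|^p$, so no finite $\kb$ meets the rank condition. Nevertheless, at every second-order stationary point of the two-level score with unit weights, Theorem~\ref{thm:two} gives
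\[
\Delta_k(\cdk_{X;Y|S};f\otimes g)\le\frac{4\varrho^{2\kb+2}}{1-\varrho^2},\qquad
0\le\|f\otimes g\|^2-\|\cdk_{X;Y|S}\|_{(k)}^2\le\frac{2\varrho^{2\kb+2}}{1-\varrho^2}.
\]
The second inequality bounds the truncation bias of $\|f\otimes g\|^2$, the statistic that Xu and Zheng proposed for testing conditional independence.
\end{example}

\section{Related Works}\label{sec:rel}

\paragraph{Nested Objectives and Their Global Optima}
The feature geometry, the nesting configurations and the decomposition theorem are due to \citet{xz24}. They applied iterated decompositions to random processes in \citet{xz23}. \citet[Proposition 1]{yuan26} characterize the global maximizers of a distributed two-level score under the rank condition. When all levels share one subspace, \citet{ryu24} identify the global optima for general operators and arbitrary positive weights. Similar results hold for nested dropout \citep{rippel14} and for other nested linear models \citep{zaccone26,talukder26}. We regard the equivalence of (iii) and (iv) in Corollary~\ref{cor:exact} as a routine extension of these works.

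\paragraph{Landscapes of Low-Rank Approximation}
\citet{baldi89} showed that a single low-rank least squares problem has no spurious local minima. The landscape result closest to ours is that of \citet{oftadeh20}, who proved the same for a nested linear autoencoder loss. Their setting corresponds to one stage, so it involves no projection and no conflict between levels. Theorem~\ref{thm:tight} shows that their conclusion can fail with two stages. \citet{ma22} bound the location of spurious local minima in noisy low-rank problems under restricted isometry assumptions.

\paragraph{Proof Techniques}
Several of our tools are known. Eliminating variables that enter linearly is the variable projection method of \citet{golub73}. Ordering modes by rotating a weighted trace is as in \citet{brockett91}. Perturbing along the kernel of a rank-deficient factor is standard in low-rank optimization \citep{journee10}. Proposition~\ref{prop:gd} follows the treatment of matrix factorization in \citet[Example 1]{josz23} and the saddle avoidance argument of \citet{lee16} and \citet{pp17}. Our main addition is Lemma~\ref{lem:stage}, which controls the residual spectrum of a stage under the influence of all later levels.

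\section{Conclusions and Discussion}\label{sec:con}
The nested H-score decomposes dependence at all of its second-order stationary points, and the cost of too few features is governed by the first singular values left out. For two components we have determined the worst-case cost exactly.

Some questions remain. With three or more stages, Theorem~\ref{thm:general} multiplies the factors $\kappa_s$, and we do not know whether this growth is necessary. Our results concern exact stationarity, and Proposition~\ref{prop:gd} gives no bound on the running time. Finally, the statement for neural networks is relative to the subspaces spanned by their hidden units. It does not show that training makes those subspaces good.

\appendix
\section{Proofs}\label{app}

We regard $A$ as an operator $\cG_Y\to\cF_X$. Let $F_i:\mathbb R^{d_i}\to\cG^{(i)}$ and $G_i:\mathbb R^{d_i}\to\cG_Y$ have the features of level $i$ as their columns. Define
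\[
N_i=F_iG_i^*,\qquad R_i=A-\sum_{j\le i}N_j,\qquad\bar R_i=\sum_{j\ge i}w_jR_j,\qquad L=\sum_{i=1}^lw_i\|R_i\|^2,
\]
with $R_0=A$. The nested H-score equals a constant minus $L/2$. The function $L$ is a continuous polynomial in the factors. By the chain rule, along every smooth curve in $\dom(\cC)$ through a second-order stationary point, $L$ has zero first derivative and nonnegative second derivative at that point.

Adding $H$ to $N_i$ alone changes $L$ by $-2\ip{\bar R_i}{H}+m_i\|H\|^2$. Hence a second-order stationary point satisfies
\begin{gather}
\Pi_i\bar R_iG_i=0,\qquad F_i^*\bar R_i=0,\label{eq:first}\\
2\ip{\bar R_i}{\dot F\dot G^*}\le m_i\|\dot FG_i^*+F_i\dot G^*\|^2\label{eq:second}
\end{gather}
for all $\dot F:\mathbb R^{d_i}\to\cG^{(i)}$ and $\dot G:\mathbb R^{d_i}\to\cG_Y$. We fix such a point in Appendices~\ref{app:orth}--\ref{app:thm}, and let $E_i$ be the orthogonal projection onto $\ran N_i$.

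\subsection{Orthogonality of the Levels}\label{app:orth}

\begin{lemma}\label{lem:orth}
\begin{enumerate}
\item[(a)] The ranges of $N_1,\dots,N_l$ are mutually orthogonal, and $N_i=E_iR_a$ for all $a<i$.
\item[(b)] If $\rank(N_i)<d_i$, then $\Pi_iR_j=0$ for all $j\ge i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ be any orthogonal projection with range in $\cG^{(i)}$. For $p>i$ we have $E=E\Pi_p$. Then \eqref{eq:first} gives $E\bar R_pG_p=0$, and so $\ip{E\bar R_p}{N_p}=0$. Therefore
\begin{equation}\label{eq:id}
\begin{split}
\sum_{j\ge i}w_j\|ER_j\|^2&=\sum_{j\ge i}w_j\Bigl\langle ER_j,\,R_i-\sum_{i<p\le j}N_p\Bigr\rangle\\
&=\ip{E\bar R_i}{R_i}-\sum_{p>i}\ip{E\bar R_p}{N_p}=\ip{E\bar R_i}{R_i}.
\end{split}
\end{equation}

(a) Since $\ran N_i\subseteq\ran F_i$, \eqref{eq:first} gives $E_i\bar R_i=0$. By \eqref{eq:id}, $E_iR_j=0$ for all $j\ge i$. Hence $E_iN_j=E_i(R_{j-1}-R_j)=0$ for $j>i$, which proves orthogonality. Applying $E_i$ to $R_a=N_{a+1}+\dots+N_i+R_i$ gives $E_iR_a=N_i$.

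(b) The factors $F_i$ and $G_i$ are not both injective. So some unit vector $c$ has $G_ic=0$ or $F_ic=0$. For $u\in\cG^{(i)}$, $v\in\cG_Y$ and $t>0$, take $\dot F=t^{-1}uc^{\mathsf T}$ and $\dot G=tvc^{\mathsf T}$ in \eqref{eq:second}. This gives
\[
2\ip{\bar R_i}{u\otimes v}\le m_i\|t^{-1}u\otimes(G_ic)+t\,(F_ic)\otimes v\|^2 .
\]
The right side tends to zero as $t\to0$ in the first case, and as $t\to\infty$ in the second. Since $u$ and $v$ are arbitrary, $\Pi_i\bar R_i=0$. Now apply \eqref{eq:id} with $E=\Pi_i$.
\end{proof}

\subsection{The Residual of a Stage}\label{app:stage}

Fix a stage with levels $a<i\le b$. In this subsection, $\cG$ denotes its subspace and $\Pi$ the projection onto $\cG$. Put
\[
Z=\Pi R_a,\quad W=\Pi R_b,\quad n=k_b-k_a,\quad m=m_{b+1},\quad\epsilon=m/m_b\in[0,1).
\]
Thus $Z$ is the target that the stage receives, and $W=Z-V_b$ is what it leaves.

\begin{lemma}\label{lem:stage}
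For all $p\ge1$,
\begin{equation}\label{eq:res}
(1-\epsilon)\,\sigma_p^2(W)\le\sigma_{n+p}^2(Z).
\end{equation}
For $a<i\le b$, $q=q_i$ and $q'=\min\{q,k_l-k_b\}$,
\begin{equation}\label{eq:exc}
\Delta_q(Z;V_i)=\|Z\|_{(q)}^2-\|V_i\|^2\le\epsilon\,\|W\|_{(q')}^2 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: eliminating the later levels.}
Suppose $b<l$. For $\psi\in\cG_Y$, let
\[
\phi(\psi)=\min\Bigl\{\sum_{j>b}w_j\|\psi-\chi_{b+1}-\dots-\chi_j\|^2:\ \chi_p\in\ran G_p\text{ for all }p>b\Bigr\}.
\]
This is a strictly convex least squares problem in finitely many dimensions. Its unique solution is $\chi_p=K_p\psi$, where $K_p$ is bounded and linear, with range in $\ran G_p$. The solution is characterized by the normal equations
\begin{equation}\label{eq:normal}
G_p^*\sum_{j\ge p}w_j(\psi-\chi_{b+1}-\dots-\chi_j)=0,\qquad p>b.
\end{equation}
The quadratic form $\phi$ satisfies $0\le\phi(\psi)\le m\|\psi\|^2$. The upper bound is attained when $\psi\perp\ran G_p$ for all $p>b$. Hence
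\[
\phi(\psi)=m\ip{\psi}{(I-T)\psi},\qquad 0\preceq T\preceq I,\qquad\rank(T)\le k_l-k_b .
\]
If $b=l$, then $m=0$, and we put $T=0$.

For $u\in\cG$ and $p>b$, \eqref{eq:first} gives $G_p^*\bar R_p^*u=0$. These are the equations \eqref{eq:normal} for $\psi=W^*u$ and $\chi_p=N_p^*u$. By uniqueness,
\begin{equation}\label{eq:later}
\Pi N_p=WK_p^*,\qquad p>b.
\end{equation}

\emph{Step 2: a family of feasible curves.}
Let $E=E_{a+1}+\dots+E_b$. By Lemma~\ref{lem:orth}(a), $E$ is an orthogonal projection, $N_j=E_jZ$ for $a<j\le b$, and $W=(I-E)Z$.

Let $\Omega=\Pi\Omega\Pi$ be a skew-adjoint operator of finite rank. Put $O_t=e^{t\Omega}$ and $W(t)=(I-O_tEO_t^*)Z$. Keep the levels up to $a$ fixed, and set
\begin{align*}
F_j(t)&=O_tF_j,&G_j(t)^*&=G_j^*+F_j^+E_j(O_t^*-I)Z&&(a<j\le b),\\
F_p(t)&=F_p+(W(t)-W)(G_p^+K_p)^*,&G_p(t)&=G_p&&(p>b),
\end{align*}
where ${}^+$ denotes the pseudoinverse. This is a smooth curve through the given point. It stays in $\dom(\cC)$, because $O_t$ preserves $\cG$ and $\ran W(t)\subseteq\cG\subseteq\cG^{(p)}$. Using $F_jF_j^+E_j=E_j$, $G_pG_p^+K_p=K_p$ and \eqref{eq:later}, we obtain
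\[
N_j(t)=O_tE_jO_t^*Z,\qquad N_p(t)=(I-\Pi)N_p+W(t)K_p^* .
\]
The parts $(I-\Pi)R_i$ do not change along the curve. The remaining parts satisfy
\begin{gather*}
\|\Pi R_i(t)\|^2=\|Z\|^2-\sum_{a<j\le i}\|N_j(t)\|^2\qquad(a<i\le b),\\
\sum_{j>b}w_j\|\Pi R_j(t)\|^2=m\tr\bigl(W(t)(I-T)W(t)^*\bigr)=m\tr\bigl((I-O_tEO_t^*)Z(I-T)Z^*\bigr).
\end{gather*}
The second line follows by summing $\phi(W(t)^*e)$ over an orthonormal basis $\{e\}$ of $\cG$.

List the left singular vectors of $N_{a+1},\dots,N_b$ with nonzero singular values as $u_1,u_2,\dots$. We list them level by level, and by nonincreasing singular value within each level. They form an orthonormal basis of $\ran E$. Put $v_\alpha=Z^*u_\alpha$, and put $c_\alpha=m_j$ if $u_\alpha$ belongs to level $j$. Note that $c_\alpha\ge m_b$. Since $w_j+\dots+w_b=m_j-m$, the formulas above give $L(t)=\text{const}-J(t)$, where
\[
J(t)=\sum_\alpha\ip{Z^*O_tu_\alpha}{(c_\alpha I-mT)Z^*O_tu_\alpha}.
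\]
Consequently $J'(0)=0$ and $J''(0)\le0$ for every admissible $\Omega$.

\emph{Step 3: rotations within the learned subspace.}
Let $u_\alpha$ and $u_\beta$ belong to levels $i<j$, and take $\Omega=u_\beta\otimes u_\alpha-u_\alpha\otimes u_\beta$. Then
\[
J(t)=\text{const}+(m_i-m_j)\|v_\alpha\cos t+v_\beta\sin t\|^2 .
\]
As $m_i>m_j$, we get $\ip{v_\alpha}{v_\beta}=0$ and $\|v_\alpha\|\ge\|v_\beta\|$. Within one level, the same relations hold by the choice of basis. So $V_b=\sum_\alpha u_\alpha\otimes v_\alpha$ is a singular value decomposition in nonincreasing order.

We claim that $\|V_i\|^2=\|V_b\|_{(q)}^2$. If $\rank(N_j)=d_j$ for all $a<j\le i$, then $V_i$ consists of the first $q$ terms of this decomposition. Otherwise Lemma~\ref{lem:orth}(b) gives $\Pi R_i=\Pi R_b=0$, so $V_b=V_i$, which has rank at most $q$. The claim holds in both cases. Since $V_i=(E_{a+1}+\dots+E_i)Z$, we have $\|Z-V_i\|^2=\|Z\|^2-\|V_i\|^2$. Therefore
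\begin{equation}\label{eq:delta}
\Delta_q(Z;V_i)=\|Z\|_{(q)}^2-\|V_i\|^2=\|Z\|_{(q)}^2-\|V_b\|_{(q)}^2 .
\end{equation}
If $W=0$, then $Z=V_b$ and the lemma follows. From now on assume $W\ne0$. By Lemma~\ref{lem:orth}(b), all levels of the stage then have full rank, so $\rank(E)=n$.

\emph{Step 4: rotations out of the learned subspace.}
Take a unit vector $u\in\cG$ with $Eu=0$, and put $\psi=Z^*u=W^*u$. For $\theta\in\mathbb R^n$, let $z=\sum_\alpha\theta_\alpha u_\alpha$ and $v=\sum_\alpha\theta_\alpha v_\alpha$. With $\Omega=u\otimes z-z\otimes u$,
\[
Z^*O_tu_\alpha=v_\alpha+t\theta_\alpha\psi-\tfrac12t^2\theta_\alpha v+O(t^3).
\]
The condition $J'(0)=0$, for all $\theta$, gives
\begin{equation}\label{eq:cross}
c_\alpha\ip{\psi}{v_\alpha}=m\ip{\psi}{Tv_\alpha}\qquad\text{for all }\alpha.
\end{equation}
By linearity, \eqref{eq:cross} does not need $\|u\|=1$. Since the $v_\alpha$ are orthogonal, $J''(0)\le0$ reads
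\begin{equation}\label{eq:curv}
m\ip{v}{Tv}\le\sum_\alpha\theta_\alpha^2\bigl(c_\alpha\|v_\alpha\|^2-c_\alpha\|\psi\|^2+m\ip{\psi}{T\psi}\bigr).
\end{equation}

Define $C=W(I-\epsilon T)W^*$ and $\mu=\lambda_1(C)>0$. A unit eigenvector for $\mu$ lies in $\ran W$, so it is an admissible $u$. For this choice, $\|\psi\|^2-\epsilon\ip{\psi}{T\psi}=\mu$. Use $m\le\epsilon c_\alpha$ on the right of \eqref{eq:curv}, and divide by $m_b$. We obtain
\begin{equation}\label{eq:key}
\epsilon\ip{v}{Tv}\le\sum_\alpha\theta_\alpha^2\,\frac{c_\alpha}{m_b}\bigl(\|v_\alpha\|^2-\mu\bigr)\qquad\text{for all }\theta\in\mathbb R^n.
\end{equation}
In particular, $\|v_\alpha\|^2\ge\mu$ for every $\alpha$.

\emph{Step 5: an operator inequality.}
We show that
\begin{equation}\label{eq:psd}
\Gamma:=ZZ^*-\mu E-C\succeq0 .
\end{equation}
Since $\Gamma=\Pi\Gamma\Pi$, it suffices to test $z'=\sum_\alpha\omega_\alpha u_\alpha+u$, where $u\in\cG$ is now arbitrary with $Eu=0$. With $\psi=W^*u$,
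\[
\ip{z'}{\Gamma z'}=\sum_\alpha\omega_\alpha^2(\|v_\alpha\|^2-\mu)+2\sum_\alpha\omega_\alpha\ip{\psi}{v_\alpha}+\epsilon\ip{\psi}{T\psi}.
\]
Put $\theta_\alpha=\omega_\alpha m_b/c_\alpha$ and $v=\sum_\alpha\theta_\alpha v_\alpha$. We have $\theta_\alpha^2c_\alpha/m_b=\omega_\alpha^2m_b/c_\alpha\le\omega_\alpha^2$. So \eqref{eq:key} shows that the first term is at least $\epsilon\ip{v}{Tv}$. By \eqref{eq:cross}, the second term equals $2\epsilon\ip{\psi}{Tv}$. Hence
\[
\ip{z'}{\Gamma z'}\ge\epsilon\ip{v+\psi}{T(v+\psi)}\ge0 .
\]

\emph{Step 6: comparing spectra.}
The ranges of $E$ and $C$ are orthogonal. So the eigenvalues of $\mu E+C$ are $n$ copies of $\mu$, followed by the eigenvalues of $C$. By \eqref{eq:psd}, $C\succeq(1-\epsilon)WW^*$ and Fact~\ref{fact}(b),
\[
\sigma_{n+p}^2(Z)\ge\lambda_{n+p}(\mu E+C)=\lambda_p(C)\ge(1-\epsilon)\sigma_p^2(W).
\]
This is \eqref{eq:res}.

Next, write $\Gamma=\Gamma^{1/2}E\Gamma^{1/2}+\Gamma^{1/2}(I-E)\Gamma^{1/2}$. The two summands have the same nonzero eigenvalues as, respectively,
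\[
E\Gamma E=\sum_\alpha(\|v_\alpha\|^2-\mu)\,u_\alpha\otimes u_\alpha
\qquad\text{and}\qquad(I-E)\Gamma(I-E)=\epsilon WTW^* .
\]
Since $q\le n$, Fact~\ref{fact}(c) gives
\[
\|Z\|_{(q)}^2\le q\mu+\tr_q\Gamma\le\sum_{\alpha\le q}\|v_\alpha\|^2+\epsilon\tr_q(WTW^*)\le\|V_b\|_{(q)}^2+\epsilon\|W\|_{(q')}^2 .
\]
The last step uses $WTW^*\preceq WW^*$ and $\rank(T)\le k_l-k_b$. With \eqref{eq:delta}, this proves \eqref{eq:exc}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:two} and~\ref{thm:general}}\label{app:thm}

Let $Z_s$ and $W_s$ be the operators $Z$ and $W$ of stage $s$, and put $W_0=0$. For this stage, $\epsilon=1-\kappa_s^{-1}$. The features of earlier stages lie in $\ran\Pi_{b_{s-1}}$. Hence $Z_s=W_{s-1}+A_s$, and the two summands have orthogonal ranges. It follows that
\begin{equation}\label{eq:gram}
Z_s^*Z_s=W_{s-1}^*W_{s-1}+A_s^*A_s .
\end{equation}

Let $Q_s$ be the orthogonal projection onto the leading $n_s$ right singular vectors of $A_s$, or onto all of them if there are fewer. By Fact~\ref{fact} and \eqref{eq:gram},
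\[
\sum_{p=1}^q\sigma_{n_s+p}^2(Z_s)\le\|Z_s(I-Q_s)\|_{(q)}^2\le\|W_{s-1}\|_{(q)}^2+\sum_{p=1}^q\sigma_{n_s+p}^2(A_s).
\]
Combining this with \eqref{eq:res} and inducting on $s$, we get
\begin{equation}\label{eq:rho}
\|W_s\|_{(q)}^2\le\rho_s(q)\qquad\text{for all }s\text{ and all }q\ge0 .
\end{equation}

It remains to replace the target $Z_s$ by $A_s$. Fix a level $i$ in stage $s$, and let $q=q_i$. Let $Q$ be the orthogonal projection onto $\ran V_i^*$, so that $\rank(Q)\le q$ and $V_i=V_iQ$. Put
\[
H=(Z_s-V_i)Q,\qquad\xi=\|W_{s-1}Q\|^2,\qquad\eta=\Delta_q(Z_s;V_i).
\]
Splitting the approximation errors along $Q$ and $I-Q$ gives
\begin{align*}
\eta&=\|Z_s\|_{(q)}^2-\|Z_sQ\|^2+\|H\|^2\ \ge\ \|H\|^2,\\
\Delta_q(A_s;V_i)&=\|A_s\|_{(q)}^2-\|A_sQ\|^2+\|H-W_{s-1}Q\|^2 .
\end{align*}
By \eqref{eq:gram}, $\|A_s\|_{(q)}\le\|Z_s\|_{(q)}$ and $\|A_sQ\|^2=\|Z_sQ\|^2-\xi$. Therefore
\[
\Delta_q(A_s;V_i)\le\eta+2\xi+2\sqrt{\xi\eta}=\xi+(\sqrt\xi+\sqrt\eta)^2 .
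\]
By \eqref{eq:exc} and \eqref{eq:rho}, $\xi\le\rho_{s-1}(q)$ and $\eta\le(1-\kappa_s^{-1})\rho_s(q')$. This proves Theorem~\ref{thm:general}.

For Theorem~\ref{thm:two}, take two stages, with $A_1=\gb$ and $A_2=\gamma$. Then $\kappa_1=\kappa$, $\kappa_2=1$ and $\rho_1(q)=\kappa\tau_q$. The cases $s=1$ and $s=2$ of Theorem~\ref{thm:general} are \eqref{eq:a} and \eqref{eq:b}. In the second stage $\epsilon=0$, so \eqref{eq:exc} gives $\|V_i\|^2=\|Z_2\|_{(q)}^2$. By \eqref{eq:gram} and \eqref{eq:rho}, this number lies between $\|\gamma\|_{(q)}^2$ and $\|\gamma\|_{(q)}^2+\kappa\tau_q$, which is \eqref{eq:c}.\qed

\subsection{Proof of Corollary~\ref{cor:exact}}\label{app:exact}

Clearly (iii) implies (ii), and (ii) implies (i). The hypothesis gives $\rho_s=0$ for $s<h$, and we have $\kappa_h=1$. So (i) implies (iv) by Theorem~\ref{thm:general}.

Now take any feasible point and any level $i$ in stage $s$. We have $(I-\Pi_i)R_i=(I-\Pi_i)A$. Also, $(\Pi_{b_s}-\Pi_{b_{s-1}})R_i$ differs from $A_s$ by an operator of rank at most $q_i$. Hence
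\[
\|R_i\|^2\ge\|(I-\Pi_i)A\|^2+\|r_{q_i}(A_s)\|^2 .
\]
If (iv) holds, then $V_{b_t}=A_t$ for all $t<h$, and so $R_i=(I-\Pi_i)A+A_s-V_i$. All these lower bounds are then attained, which gives (iii).\qed

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\paragraph{Construction}
Since $\beta<\kappa$, we can choose $\delta>0$ with
\begin{equation}\label{eq:choose}
(\kappa-1)\frac{\delta}{\delta+\beta}>\beta-1 .
\end{equation}
Let $P_X$ and $P_Y$ be uniform on $\kb+k+3$ points. Choose orthonormal zero-mean features $e_0,\dots,e_\kb,e'_0,\dots,e'_k$ of $X$, and orthonormal zero-mean features $\psi_0,\dots,\psi_\kb,\psi'_1,\dots,\psi'_k$ of $Y$. Let $\cG=\spn\{e_0,\dots,e_\kb\}$ and $A=\gb+\gamma$, where
\[
\gb=\sqrt\beta\sum_{j=0}^{\kb-1}e_j\otimes\psi_j+e_\kb\otimes\psi_\kb,\qquad
\gamma=\sqrt\delta\,e'_0\otimes\psi_0+\sqrt{\delta+\beta'}\sum_{j=1}^ke'_j\otimes\psi'_j .
\]
For small $c>0$, $P_XP_Y(1+cA)$ is a distribution with canonical dependence kernel $cA$. All assertions are unchanged when $A$, $\bar g$ and $g$ are multiplied by $c$, so we may work with $A$. Here $\rank(\gb)=\kb+1$, and $\tau_q=1$ for all $q\ge1$.

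Consider the point
\begin{gather*}
\bar f_j=e_j,\qquad\bar g_j=\gb^*e_j\qquad(1\le j\le\kb),\\
f_1=\sqrt\beta\,e_0+\sqrt\delta\,e'_0,\quad g_1=\psi_0,\qquad
f_{j+1}=\sqrt{\delta+\beta'}\,e'_j,\quad g_{j+1}=\psi'_j\quad(1\le j<k).
\end{gather*}
Then $\|\gb-\bar f\otimes\bar g\|^2=\beta$ and $\|r_\kb(\gb)\|^2=1$. For $1\le q\le k$,
\begin{align*}
\|\gamma-f_{[q]}\otimes g_{[q]}\|^2&=\beta+(k-q+1)(\delta+\beta'),&\|r_q(\gamma)\|^2&=\delta+(k-q)(\delta+\beta'),\\
\|f_{[q]}\otimes g_{[q]}\|^2&=\beta+\delta+(q-1)(\delta+\beta'),&\|\gamma\|_{(q)}^2&=q(\delta+\beta').
\end{align*}
These give the three stated equalities.

\paragraph{Local Maximality}
For $i<b$, the first $k_i<\kb$ coordinates form a best rank-$k_i$ approximation of $\gb$. So $\|R_i\|^2$ is at its global minimum over the domain. The other levels have
\[
\|R_b\|^2=\beta+\|\gamma\|^2,\qquad\|R_i\|^2=(k-q_i+1)(\delta+\beta')\quad(i>b),
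\]
where $q_i=k_i-\kb$.

At any nearby feasible point, $\bar f$ spans a hyperplane of $\cG$. It has a unit normal $u\in\cG$ close to $e_0$. Put $\psi=\gb^*u$, $\theta=\ip{u}{e_\kb}$ and $B=u\otimes\psi+\gamma$. Projecting the residuals onto $\spn\{\bar f\}^\perp$ gives
\[
\|R_b\|^2\ge\|B\|^2=\beta-(\beta-1)\theta^2+\|\gamma\|^2,\qquad\|R_i\|^2\ge\|r_{q_i}(B)\|^2\quad(i>b).
\]
Moreover,
\[
B^*B=(\psi\otimes\psi+\delta\,\psi_0\otimes\psi_0)+(\delta+\beta')\sum_{j=1}^k\psi'_j\otimes\psi'_j ,
\]
and the two terms have orthogonal ranges. The first term has rank at most two. Its two leading eigenvalues $\lambda_+\ge\lambda_-\ge0$ satisfy
\[
\lambda_++\lambda_-=\delta+\|\psi\|^2\le\delta+\beta,\qquad
\lambda_+\lambda_-=\delta\bigl(\|\psi\|^2-\ip{\psi}{\psi_0}^2\bigr)\ge\delta\theta^2 .
\]
Thus $\lambda_-\ge\delta\theta^2/(\delta+\beta)$. At $u=e_0$ we have $(\lambda_+,\lambda_-)=(\delta+\beta,0)$, so $\lambda_+>\delta+\beta'>\lambda_-$ nearby. Hence
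\[
\|r_{q_i}(B)\|^2=(k-q_i+1)(\delta+\beta')+\lambda_- .
\]
Since $m_{b+1}=(\kappa-1)w_b$, the change in $L$ is at least
\[
w_b\,\theta^2\Bigl((\kappa-1)\frac{\delta}{\delta+\beta}-(\beta-1)\Bigr),
\]
which is nonnegative by \eqref{eq:choose}. So the point is a local maximizer of the nested H-score.

\paragraph{A Better Point}
Replace $(\bar f_\kb,\bar g_\kb)$ by $(e_0,\sqrt\beta\,\psi_0)$, and take $f_j\otimes g_j=\sqrt{\delta+\beta'}\,e'_j\otimes\psi'_j$ for $1\le j\le k$. The residuals with $i<b$ are unchanged. The term $\|R_b\|^2$ decreases by $\beta-1$, and each later $\|R_i\|^2$ decreases by $\beta'-1$. If $\beta'>1$, the original point is therefore not a global maximizer.\qed

\subsection{Proof of Proposition~\ref{prop:global}}\label{app:global}

Let $W=\gb-N_1$, and let $Q$ be the orthogonal projection onto $\ran G_2$. By \eqref{eq:first}, $R_2Q=0$, so $N_2=WQ+\gamma Q$. Hence
\[
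L=\|\gamma\|^2+2\|W(I-Q)\|^2+\|WQ\|^2+\|\gamma(I-Q)\|^2=\|\gamma\|^2+2\|W(I-Q)\|^2+\|\gamma-N_2\|^2 .
\]
The feasible choice $N_1=\zeta_{\le\kb}(\gb)$, $N_2=\zeta_{\le k}(\gamma)$ has loss $\|\gamma\|^2+2\|r_\kb(\gb)\|^2+\|r_k(\gamma)\|^2$. Also, $W(I-Q)$ differs from $\gb$ by an operator of rank at most $\kb+k$. Global optimality therefore gives
\[
\Delta_k(\gamma;N_2)\le2\|r_\kb(\gb)\|^2-2\|r_{\kb+k}(\gb)\|^2=2\tau_k .
\]

For equality, take $A=\sum_{j=1}^{\kb+2k}e_j\otimes\psi_j$ with orthonormal zero-mean families $\{e_j\}$ and $\{\psi_j\}$. As in Appendix~\ref{app:tight}, a small multiple of $A$ is a canonical dependence kernel. Let $\cG=\spn\{e_1,\dots,e_{\kb+k}\}$. Let $N_1$ be the sum of the first $\kb$ terms of $A$, and let $N_2$ be the sum of the next $k$ terms. Both residual norms are minimal by Fact~\ref{fact}(a), and $\Delta_k(\gamma;N_2)=2k=2\tau_k$.\qed

\subsection{Proof of Proposition~\ref{prop:gd}}\label{app:gd}

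It is equivalent to run gradient descent on $L$. Write $\Phi=\mathrm{id}-\nu\nabla L$ for one step of size $\nu$. We use two published results.

\begin{fact}[{\citealp[Theorem 1]{josz23}}]\label{fact:josz}
Let $L$ be a polynomial on a Euclidean space, and suppose that every forward solution of $\dot z=-\nabla L(z)$ is bounded. For each bounded set $\mathcal B$ there are $\bar\nu,c>0$ such that every gradient descent sequence starting in $\mathcal B$, with step size $0<\nu\le\bar\nu$, has total length at most $c$.
\end{fact}

\begin{fact}[{Center-stable manifold theorem; \citealp[Theorem III.7]{shub87}}]\label{fact:shub}
Let $\Phi$ be a $C^1$ local diffeomorphism near a fixed point, at which its derivative has an eigenvalue of modulus greater than one. Then the fixed point has a neighborhood such that the points whose forward orbits stay in it lie in a $C^1$ submanifold of positive codimension.
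\end{fact}

The gradient flow is $\dot F_i=2\Pi_i\bar R_iG_i$, $\dot G_i=2\bar R_i^*F_i$. Since $F_i^*\Pi_i=F_i^*$, it conserves $F_i^*F_i-G_i^*G_i$. As $L$ does not increase, each $N_i=R_{i-1}-R_i$ stays bounded. The identity
\[
\|F_i^*F_i\|^2+\|G_i^*G_i\|^2=\|F_i^*F_i-G_i^*G_i\|^2+2\|N_i\|^2
\]
then shows that the flow is bounded.

By Fact~\ref{fact:josz}, all descent sequences from $\mathcal B$ converge, and they remain in a compact set that does not depend on $\nu\le\bar\nu$. Their limits are fixed points of $\Phi$, and hence stationary. Decrease $\bar\nu$ so that $D\Phi=I-\nu\nabla^2L$ is invertible on this compact set.

Consider the stationary points in this set that are not second-order stationary. At each of them, $D\Phi$ has an eigenvalue greater than one. Cover them by countably many of the neighborhoods in Fact~\ref{fact:shub}. A sequence converging to one of these points eventually stays in one such neighborhood, and so it enters one of countably many fixed null sets. Each iterate $\Phi^j$ is a local diffeomorphism on $\mathcal B$, so the preimages of these null sets in $\mathcal B$ are null. The exceptional initial points thus lie in a countable union of null sets.\qed

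\end{document}
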